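\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsfonts,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\TV{\mathrm{TV}}

\title{Dynamic pricing with online reviews in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that sells a product of unknown quality learns from like/dislike reviews, and must decide how long to keep selling. Correa, Mari and Xia expressed the optimal stopping prior and the seller's revenue as series of generalized Catalan numbers. Their algorithm is quadratic in $1/(1-\delta)$, where $\delta$ is the discount factor, and hence exponential in the length of the input. We give a polynomial-time algorithm. It computes the stopping prior, the revenue under dynamic and static prices, and the probability of learning under a given threshold, all to within $\epsilon$, in a number of bit operations polynomial in the input length and $\log(1/\epsilon)$. The algorithm compresses the seller's dynamic program to two small matrices and multiplies them along a mechanical word. For reviews with $r$ possible ratings, we show that the stopping prior can be computed in polynomial time for every fixed $r$, and that this is \#P-hard when $r$ is part of the input.
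\end{abstract}

\section{Introduction}

On a platform with online reviews, each sale brings the seller a payment and a piece of public information. The information changes what later buyers will pay, so it can be rational to sell at a loss for a while. This interaction between \emph{pricing} and \emph{learning} has been studied in several models \cite{CIMS17,IMSZ19,CMX24,DLW26}.

A particularly clean one is due to Correa, Mari and Xia \cite{CMX24}. The product is good or bad, reviews are likes or dislikes, and everybody is Bayesian. Their main result is a formula for the prior at which the seller should stop and for her expected revenue, with an algorithm that evaluates both to any accuracy. The algorithm visits every possible count of likes and dislikes up to a horizon of order $1/(1-\delta)$. This is expensive when sales are frequent and a single review says little. For example, let good and bad products be liked with probabilities $1/3\pm2^{-j}$, and let $\delta=1-4^{-j}$. The instance takes $O(j)$ bits to write down, but both discounting and learning take about $4^j$ reviews to have an effect.

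In this paper, we show that the model can be solved in polynomial time. The algorithm never enumerates the selling periods or the reachable priors. It applies to all values of the parameters, and its error can be made exponentially small.

\section{Preliminaries}

\subsection{The model}
We recall the model of \cite{CMX24}. Earlier work is discussed in Section~\ref{sec:related}. Logarithms are natural.

\paragraph{Product.} Each buyer independently likes the product with probability $\theta$. Either $\theta=p$ and the product is \emph{good}, or $\theta=q$ and it is \emph{bad}. We write $\P_\theta$ and $\E_\theta$ for probability and expectation given $\theta$. The \emph{prior} $x$ is the probability of a good product, and one unit costs $c$ to produce. We assume $0<q<c<p<1$.

\paragraph{Buyers.} One buyer arrives at each time $t=0,1,2,\dots$. If the current prior is $X_t$, he buys when the price is at most $X_tp+(1-X_t)q$, and then posts a review. The process ends the first time there is no sale.

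\paragraph{Priors.} Think of an infinite sequence of reviews drawn in advance, and let $K_t$ be the number of likes among the first $t$. Set
\[
a=\log\frac pq,\qquad b=\log\frac{1-q}{1-p},\qquad s=a+b,\qquad \alpha=\frac bs .
\]
By Bayes' rule,
\[
\frac{X_t}{1-X_t}=\frac{x}{1-x}\,e^{S_t},\qquad\text{where }S_t=aK_t-b(t-K_t)=s(K_t-\alpha t).
\]
Thus the prior first falls below a \emph{threshold} $y$, with $0<y\le x<1$, at time
\begin{equation}\label{eq:tau}
\tau_m=\inf\{t: S_t<-m\},\qquad\text{where } m=\log\frac{x(1-y)}{y(1-x)} .
\end{equation}

\paragraph{Seller's problem.} The seller has discount factor $\delta\in(0,1)$. A \emph{static} price $\pi\in(c,xp+(1-x)q]$ is accepted until the prior falls below $y=(\pi-q)/(p-q)$. We denote the resulting expected discounted profit, or \emph{revenue}, by $U(\pi)$. With \emph{dynamic} prices, the seller charges each buyer his expected value, earns $R(X_t)=X_tp+(1-X_t)q-c$, and chooses when to stop. Her optimal revenue satisfies
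\begin{equation}\label{eq:bellman}
V(x)=\max\big(0,\;R(x)+\delta\,\E[V(X_1)\mid X_0=x]\big).
\end{equation}
The \emph{stopping prior} $x^*$ is the largest zero of $V$. We write $V_y(x)$ for her revenue if she stops as soon as the prior is below $y$. In particular, $V_y(x)=0$ for $x<y$.

All these quantities can be expressed through the discounted number of sales
\begin{equation}\label{eq:G}
G_\theta(m)=\E_\theta\sum_{t<\tau_m}\delta^t=\frac{1-\E_\theta\,\delta^{\tau_m}}{1-\delta}\in\Big[1,\frac1{1-\delta}\Big].
\end{equation}
The formulas in the next lemma are those of \cite{CMX24}, in probabilistic notation.

\begin{lemma}\label{lem:reduce}
With $m$ given by \eqref{eq:tau} for the relevant threshold $y$,
\begin{gather*}
U(\pi)=(\pi-c)\big(xG_p(m)+(1-x)G_q(m)\big),\\
V_y(x)=x(p-c)G_p(m)-(1-x)(c-q)G_q(m),\\
x^*=\frac{(c-q)G_q(0)}{(c-q)G_q(0)+(p-c)G_p(0)} .
\end{gather*}
Moreover, $0\le V(x)-V_y(x)\le (y-x^*)/(1-\delta)$ for all $x$ and all $y\in[x^*,1)$.
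\end{lemma}
\begin{proof}
The first formula follows by conditioning on $\theta$. Since $R(X_t)$ is the conditional expectation of $\theta-c$ given the first $t$ reviews, a stopping rule $\tau$ based on the reviews earns
\[
x(p-c)\,\E_p\sum_{t<\tau}\delta^t-(1-x)(c-q)\,\E_q\sum_{t<\tau}\delta^t .
\]
This gives the second formula. It also shows that $V$ is a supremum of affine functions with slopes in $[0,1/(1-\delta)]$, so $V$ is nondecreasing and $1/(1-\delta)$-Lipschitz. We have $V(0)=0<V(1)$, and so $x^*<1$.

The second argument of the maximum in \eqref{eq:bellman} equals $V(x)$ for $x>x^*$, and by continuity also for $x=x^*$. It is negative at $x=0$, so $x^*>0$. For $x\ge y\ge x^*$, iterating this equality until time $\tau_m$ gives
\[
V(x)=V_y(x)+\E[\delta^{\tau_m}V(X_{\tau_m});\ \tau_m<\infty].
\]
The last term lies between $0$ and $V(y)\le(y-x^*)/(1-\delta)$. For $x<y$ the claimed bound follows from $V(x)\le V(y)$. Finally, taking $x=y=x^*$ gives $V_{x^*}(x^*)=0$, which is the formula for $x^*$.
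\end{proof}

\subsection{Our Results}
All inputs, including the accuracy $\epsilon\in(0,1)$, are fractions written in binary. We let $n$ be their total length and measure time in bit operations. Note that $\epsilon$, $1-\delta$ and $p-q$ can all be exponentially small in $n$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $0<q<c<p<1$ and $x,\delta,\epsilon\in(0,1)$, computes each of the following in time polynomial in $n$:
\begin{enumerate}
\item[(a)] the stopping prior $x^*$ to within $\epsilon$, and a rational threshold $y$ with $V_y\ge V-\epsilon$ at every prior;
\item[(b)] the optimal dynamic revenue $V(x)$ to within $\epsilon$;
\item[(c)] the revenue $U(\pi)$ of a given static price $\pi$ to within $\epsilon$;
\item[(d)] the probability that a good product is sold forever under a given threshold $y$, to within $\epsilon$.
\end{enumerate}
\end{theorem}

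The proof has two steps. In Section~\ref{sec:dp} we show that all the value functions of a suitable dynamic program are exponentially close to a single linear space of dimension $O(n^2)$. Each selling period then becomes one of two small matrices. In Section~\ref{sec:comb} we multiply exponentially many of these matrices using only $O(n^2)$ products. This proves (a)--(c), and also gives a fully polynomial approximation scheme for the best static price. Part (d) is proved in Section~\ref{sec:learning}.

In Section~\ref{sec:ext} we allow reviews with $r$ possible ratings. Computing $x^*$ remains polynomial for each fixed $r$, and is \#P-hard in general.

\subsection{The Gittins Index Connection}
As observed in \cite{CMX24}, the seller faces a Bernoulli bandit arm with a two-point prior and a charge $c$ per pull. The Gittins index \cite{G79} of this arm at prior $x$ is the charge for which $x^*=x$. By Lemma~\ref{lem:reduce}, it equals
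\[
\frac{xp\,G_p(0)+(1-x)q\,G_q(0)}{x\,G_p(0)+(1-x)\,G_q(0)} .
\]
Our algorithm computes $G_p(0)$ and $G_q(0)$, so it also gives this index to within $\epsilon$ in polynomial time.

\section{Related work}\label{sec:related}

The closest work is that of Correa, Mari and Xia \cite{CMX24}. They expand the revenue as a sum over lattice paths that stay on one side of a line, and count these paths by a recursion. They state the cost as $O(\log^2(1/\epsilon))$ operations, treating the instance as fixed. With the dependence on $\delta$ restored, their truncation horizon is of order $(1-\delta)^{-1}\log\frac1{\epsilon(1-\delta)}$, and the number of operations is its square. Theorem~\ref{thm:main} replaces this power of $1/(1-\delta)$ by a power of its logarithm. Our polynomial has higher degree in $\log(1/\epsilon)$, so their method remains preferable for short horizons.

The threshold itself has an older history. Berry and Fristedt \cite{BF79} characterize optimal strategies for Bernoulli one-armed bandits. For bandits with two states of nature, Keener \cite{K85} expresses the optimal threshold through ladder variables and Spitzer series; see also \cite{K86}. In our setting this approach gives formula \eqref{eq:spitzer} below. It avoids counting paths, but still has one term per period, and it does not give the revenue at a general prior.

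Bauer, Godr\`eche and Luck \cite{BGL99} study the probability that a binomial walk stays on one side of a line. They give series and recursions for every slope, and show that the probability is discontinuous at rational slopes. For a rational slope, the kernel method \cite{BF02} gives algebraic generating functions, through an equation whose degree grows with the denominator of the slope. We know of no earlier algorithm for the quantities in Theorem~\ref{thm:main} that is polynomial in the input length.

Several of our tools are borrowed. Piecewise polynomials on a geometric mesh come from the $hp$ finite element method \cite{GB86}. The recursive structure of mechanical words is classical \cite[Chapter~2]{L02}, and its use to evaluate products is folklore, sometimes called the universal Euclidean algorithm. Etessami, Stewart and Yannakakis \cite{ESY14} use linear forms in logarithms, as we do, to compare large powers in polynomial time. Our main new ingredient is Lemma~\ref{lem:smooth}, which gives one small approximation space that is valid in every period.

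\section{A Compressed Dynamic Program}\label{sec:dp}

In this section and the next, we solve the following problem. We are given rationals $0<q<p<1$, $\delta\in(0,1]$, $e^m\ge1$ and $\eta\in(0,1)$, a choice of $\theta\in\{p,q\}$, and an integer $T\ge1$ in binary. We again write $n$ for the total input length. The goal is to compute
\[
\psi=\E_\theta[\delta^{\tau_m};\ \tau_m\le T]
\]
to within $\eta$. Let $\sigma^2=\theta(1-\theta)$.

We begin with two elementary facts. First, $\E_qS_1<0<\E_pS_1$ by Jensen's inequality, so $q<\alpha<p$. Since $p(1-q)=e^sq(1-p)$, it follows that
\begin{equation}\label{eq:drift}
|\theta-\alpha|\le p-q=(e^s-1)\,q(1-p)\le(e^s-1)\,\sigma^2 .
\end{equation}
Second, Doob's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\begin{equation}\label{eq:tail}
\P_\theta\Big(\max_{i\le j}|K_i-\theta i|\ge\rho\Big)\le2\exp(\lambda^2j\sigma^2-\lambda\rho)\qquad\text{for }0<\lambda\le1 .
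\end{equation}

\paragraph{Heights.} Let
\[
g(t)=\lceil\alpha t-m/s\rceil,\qquad w_t=g(t)-g(t-1)\in\{0,1\},\qquad H_t=K_t-g(t).
\]
The \emph{height} $H_t$ is the number of likes that the product has to spare. It moves by at most one per period, and $\tau_m$ is the first time it equals $-1$. We call $w=w_1\cdots w_T$ the \emph{boundary word}. The sum of any $i$ consecutive letters of $w$ is within $1$ of $\alpha i$.

Choose an integer $\kappa=O(n)$ with $e^{-\kappa}\le\eta/4$, and integers $N$ and $k$ such that
\begin{equation}\label{eq:param}
\frac{m+\kappa}s\le N\le\frac{m+\kappa}s+2,\qquad k\ge2sN,\qquad 2^k\ge\frac{8T\sqrt N}{\eta}.
\end{equation}
We have $m,s=O(n)$ and $s\ge p-q\ge2^{-O(n)}$. Hence $\log N=O(n)$ and $sN=O(n)$, and we can take $k=O(n)$. Note that $0\le H_0=\lfloor m/s\rfloor<N$.

For a binary word $v$ and $h\in\{0,\dots,N-1\}$, consider the walk $h+K_i-(v_1+\dots+v_i)$ for $0\le i\le|v|$. Let $\zeta$ be the first time it equals $-1$ or $N$, with $\zeta=\infty$ if there is no such time. Define
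\[
f_v(h)=\E_\theta[\delta^\zeta;\ \zeta\le|v|\text{ and the walk is at $-1$ at time }\zeta].
\]

\begin{lemma}\label{lem:strip}
We have $|\psi-f_w(H_0)|\le\eta/4$.
\end{lemma}
\begin{proof}
The two integrands differ only if the height reaches $N$ and later reaches $-1$. When $H_t=N$ we have $S_t\ge sN-m\ge\kappa$. Under $\P_q$, the process $e^{S_t}$ is a positive martingale, so $S_t$ ever reaches $[\kappa,\infty)$ with probability at most $e^{-\kappa}$. Under $\P_p$, the process $e^{-S_t}$ is a positive martingale, so from a value at least $\kappa$ the walk $S_t$ becomes negative with probability at most $e^{-\kappa}$.
\end{proof}

The vectors $f_v\in\mathbb R^N$ obey a dynamic program. For the empty word, $f_v=0$. For a letter $\iota\in\{0,1\}$, we have $f_{\iota v}=F_\iota(f_v)$, where
\[
F_\iota(f)(h)=\delta\theta\, f(h+1-\iota)+\delta(1-\theta)\,f(h-\iota),
\]
with the conventions $f(-1)=1$ and $f(N)=0$. The map $F_\iota$ is affine. Its linear part is $\delta$ times a convex combination of the identity and a truncated shift. So, in the Euclidean norm,
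\begin{equation}\label{eq:contract}
\|F_\iota(f)-F_\iota(f')\|\le\|f-f'\|\qquad\text{and}\qquad\|F_\iota(0)\|\le1 .
\end{equation}
This program has $N$ states and $T$ stages, and both can be exponential in $n$. We first reduce the number of states.

\paragraph{Blocks.} We partition $\{0,\dots,N-1\}$ into intervals called \emph{blocks}. The lowest $\lceil N/2\rceil$ heights are cut from the bottom up: a block that starts at $h$ has length $\max(1,\lfloor h/64\rfloor)$, and the last block is shortened if necessary. The remaining heights are cut by the mirror-image rule, from the top down. There are $O(\log 2N)$ blocks, and a block of length $\ell\ge2$ is at distance at least $64\ell$ from both $-1$ and $N$.

Let $\mathcal E\subseteq\mathbb R^N$ be the space of functions that agree on each block with a polynomial of degree less than $k$. Its dimension is $d=O(k\log2N)=O(n^2)$.

\begin{lemma}\label{lem:smooth}
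For every suffix $v$ of $w$, there is $f\in\mathcal E$ with $\max_h|f_v(h)-f(h)|\le2^{1-k}$.
\end{lemma}
\begin{proof}
Fix a block $I=\{h_0,\dots,h_0+\ell-1\}$. If $\ell\le k$, we can interpolate $f_v$ exactly on $I$. So assume that $u:=\ell/k>1$. We choose a number $j$ of periods that is too small for the walk to leave the strip, but large enough to smooth any bounded function on the scale of $I$. Set
\[
j_0=\lceil36u^2/\sigma^2\rceil,\qquad j=kj_0,\qquad\text{so that}\qquad j\sigma^2\le37ku^2 .
\]

We first bound the probability of an early exit. Since $N\ge\ell>k\ge2sN$, we have $s<1/2$, and so $e^s-1\le2s\le k/N$. By \eqref{eq:drift},
\[
|\theta-\alpha|\,j\le\frac kN\cdot37ku^2=\frac{37\ell^2}{N}\le37\ell .
\]
After $i\le\min(j,|v|)$ steps, the walk has therefore moved by at most $|K_i-\theta i|+37\ell+1$. To get from $I$ to $-1$ or $N$ it must move by at least $64\ell$, which requires $|K_i-\theta i|\ge26\ell$. Applying \eqref{eq:tail} with $\lambda=1/(6u)$, we get, for every starting point in $I$,
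\begin{equation}\label{eq:exit}
\P_\theta(\zeta\le j)\le2\exp\Big(\frac{37k}{36}-\frac{26k}6\Big)\le2e^{-3k}\le2^{-k}.
\end{equation}
If $|v|\le j$, this gives $0\le f_v\le2^{-k}$ on $I$, and the zero polynomial works.

Otherwise, let $v'$ be $v$ without its first $j$ letters. Extend $f_{v'}$ by zero to all of $\mathbb Z$, and define
\[
\varphi(h)=\delta^j\,\E_\theta\, f_{v'}(h+K_j-v_1-\dots-v_j),\qquad h\in\mathbb Z .
\]
By the Markov property, the event $\{\zeta>j\}$ contributes the same amount to $f_v(h)$ and to $\varphi(h)$. Both integrands lie in $[0,1]$, so \eqref{eq:exit} gives $|f_v-\varphi|\le2^{-k}$ on $I$.

It remains to approximate $\varphi$ by a polynomial. Let $\beta_t(i)=\P_\theta(K_t=i)$. For every integer $i$,
\[
\beta_t(i)-\beta_t(i-1)=\beta_{t+1}(i)\,\frac{(t+1)\theta-i}{(t+1)\sigma^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_i|\beta_{j_0}(i)-\beta_{j_0}(i-1)|\le\frac1{\sqrt{(j_0+1)\sigma^2}}\le\frac1{6u}.
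\]
Write $\Delta\varphi(h)=\varphi(h+1)-\varphi(h)$. The law $\beta_j$ is the convolution of $k$ copies of $\beta_{j_0}$. Placing one difference on each copy shows that $|\Delta^k\varphi|\le(6u)^{-k}$ on $\mathbb Z$. Newton's formula reads, for $0\le i<\ell$,
\[
\varphi(h_0+i)=\sum_{l=0}^{k-1}\binom il\Delta^l\varphi(h_0)+\sum_{l=0}^{i-k}\binom{i-1-l}{k-1}\Delta^k\varphi(h_0+l).
\]
The first sum is a polynomial in $i$ of degree less than $k$. The second has absolute value at most
\[
\binom ik(6u)^{-k}\le(eu)^k(6u)^{-k}\le2^{-k}.\qedhere
\]
\end{proof}

\paragraph{The compressed program.} Let $\Pi$ be the orthogonal projection onto $\mathcal E$. We run the dynamic program and project after each stage:
\[
\tilde f_T=0,\qquad\tilde f_{t-1}=\Pi F_{w_t}(\tilde f_t)\quad\text{for }t=T,\dots,1 .
\]

\begin{proposition}\label{prop:compress}
We have $|\psi-\tilde f_0(H_0)|\le\eta/2$.
\end{proposition}
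\begin{proof}
Write $f_t$ for $f_v$ with $v=w_{t+1}\cdots w_T$. By Lemma~\ref{lem:smooth} and \eqref{eq:contract},
\[
\|f_{t-1}-\tilde f_{t-1}\|\le\|f_{t-1}-\Pi f_{t-1}\|+\|\Pi F_{w_t}(f_t)-\Pi F_{w_t}(\tilde f_t)\|\le2^{1-k}\sqrt N+\|f_t-\tilde f_t\| .
\]
Hence $\|f_0-\tilde f_0\|\le2^{1-k}T\sqrt N\le\eta/4$ by \eqref{eq:param}. Now apply Lemma~\ref{lem:strip}.
\end{proof}

Let $e_1,\dots,e_d$ be the orthonormal basis of $\mathcal E$ obtained by applying Gram--Schmidt to $1,h,\dots,h^{\min(k,\ell)-1}$ on each block, where $\ell$ is the length of the block. We represent an element of $\mathcal E$ by its $d$ coordinates followed by a $1$. The affine map $\Pi F_\iota$ on $\mathcal E$ is then a square matrix $M_\iota$ of order $d+1$, and
\begin{equation}\label{eq:product}
\tilde f_0(H_0)=\big(e_1(H_0),\dots,e_d(H_0),0\big)\,M_{w_1}M_{w_2}\cdots M_{w_T}\,(0,\dots,0,1)^\top .
\end{equation}
The row vector has norm at most $1$, by Bessel's inequality.

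\begin{lemma}\label{lem:matrices}
The entries of $M_0$ and $M_1$, and the values $e_i(h)$ for a given $h$, can be computed to $P$ bits in time polynomial in $n$ and $P$. Any product of at most $T$ of the matrices $M_0,M_1$ has operator norm at most $T+1$.
\end{lemma}
\begin{proof}
By Faulhaber's formula, a rational polynomial can be summed exactly over an integer interval in time polynomial in its degree and in the bit length of the data. This gives the Gram matrix of the monomials on each block. Exact rational elimination then gives the orthogonal polynomials and their squared norms in polynomial time. Before normalization, an entry of $M_\iota$ is a sum of at most two such polynomial sums, each over the intersection of a block with a possibly shifted block, or over the single point $0$. Normalizing only requires square roots of rationals of polynomial length.

By \eqref{eq:contract}, a composition of at most $T$ of the maps $\Pi F_\iota$ has a linear part of norm at most $1$ and a constant term of norm at most $T$. This gives the norm bound.
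\end{proof}

\section{A Combinatorial Speed-up}\label{sec:comb}

It remains to evaluate the product \eqref{eq:product}, which has $T$ factors. We first need an exact description of the boundary word. Careless rounding of $\alpha$ could change a letter, and this matters because $\psi$ is a discontinuous function of $m$. We use the rational case of a theorem of Baker and W\"ustholz.

\begin{theorem}[\cite{BW93}]\label{thm:baker}
For each $r$ there is an explicit constant $C_r$ with the following property. Let $\rho_1,\dots,\rho_r$ be positive rationals with numerators and denominators at most $2^L$, where $L\ge2$. Let $z_1,\dots,z_r$ be integers of absolute value at most $Z$, where $Z\ge3$. Then $\sum_iz_i\log\rho_i$ is either zero or has absolute value at least $\exp(-C_rL^r\log Z)$.
\end{theorem}

\begin{lemma}\label{lem:rational}
In polynomial time we can find integers $A,B,C$, with $0\le A\le B$ and $B\ge1$, such that $g(t)=\lfloor(At+C)/B\rfloor$ for all integers $0\le t\le T$.
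\end{lemma}
\begin{proof}
Let $\xi_t=\alpha t-m/s$, and let $j$ be an integer nearest to $\xi_t$. Then
\[
s(\xi_t-j)=(t-j)b-ja-m .
\]
This is a linear form in three logarithms of rationals, with integer coefficients of size $2^{O(n)}$. Since $s=O(n)$, Theorem~\ref{thm:baker} gives an explicit rational $\gamma\in(0,1)$, with $\log(1/\gamma)=O(n^4)$, such that each $\xi_t$ is either an integer or at distance at least $\gamma$ from all integers. In both cases,
\[
\lceil\xi_t\rceil=\lfloor\xi_t+1-\gamma/2+u\rfloor\qquad\text{whenever }|u|<\gamma/2 .
\]
It therefore suffices to approximate $\alpha$ by $A/B\in[0,1]$ with error less than $\gamma/(4T)$, and $1-\gamma/2-m/s$ by $C/B$ with error less than $\gamma/4$. This needs $O(n^4)$ bits of $a$, $b$ and $m$.
\end{proof}

In particular, we know $H_0=-g(0)$ exactly. Let $W(A,B,C,T)$ be the word of length $T$ whose $t$-th letter is $\lfloor(At+C)/B\rfloor-\lfloor(A(t-1)+C)/B\rfloor$. Such words are called \emph{mechanical}. A \emph{straight-line program} builds a word from the letters $0$ and $1$ by repeatedly concatenating two words built earlier. The next lemma is a form of Euclid's algorithm, and we include a proof for completeness.

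\begin{lemma}\label{lem:word}
Let $0\le A\le B$ and $B,T\ge1$. The word $W(A,B,C,T)$ has a straight-line program with $O(\log^2 2T)$ concatenations, which can be found in polynomial time.
\end{lemma}
\begin{proof}
Exchanging the two letters turns the word into $W(B-A,B,B-1-C,T)$, and the word depends on $C$ only modulo $B$. So we may assume that $2A\le B$ and $0\le C<B$. The number of ones is then $J=\lfloor(AT+C)/B\rfloor<T/2+1$.

If $J=0$, the word is $0^T$, which is built by repeated doubling. Otherwise, the $j$-th one is at position $t_j=\lfloor(Bj-C+A-1)/A\rfloor$. With $u=\lfloor B/A\rfloor$, we have $t_{j+1}-t_j=u+w'_j$, where
\[
w'=W(B\bmod A,\ A,\ B-C+A-1,\ J-1).
\]
Let $\chi$ be the substitution $0\mapsto0^{u-1}1$, $1\mapsto0^u1$. Then
\[
W(A,B,C,T)=0^{t_1-1}\,1\;\chi(w')\;0^{T-t_J}.
\]
If $w'$ is nonempty, then $u\le T$, and a program for $w'$ becomes one for $\chi(w')$ when started from $\chi(0)$ and $\chi(1)$. All the runs of zeros are built by doubling. Thus $O(\log2T)$ concatenations reduce the problem to a word of length less than $T/2$. The denominator never increases, so the construction takes polynomial time.
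\end{proof}

\begin{proposition}\label{prop:core}
The value $\psi=\E_\theta[\delta^{\tau_m};\ \tau_m\le T]$ can be computed to within $\eta$ in time polynomial in $n$.
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:rational} and~\ref{lem:word} give a straight-line program for $w$ with $O(n^2)$ concatenations. After deleting unused steps, every word it builds is a factor of $w$, and so has length at most $T$. Replace the letters by $M_0,M_1$ and concatenation by matrix multiplication. This evaluates \eqref{eq:product} with $O(n^2)$ products of matrices of order $O(n^2)$.

We work in fixed precision. Suppose that the two initial matrices, and the rounding after each product, have error at most $\rho$ in operator norm. All the exact matrices have norm at most $T+1$ by Lemma~\ref{lem:matrices}. If two factors have errors at most $\rho'\in[\rho,1]$, their rounded product has error at most
\[
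2(T+1)\rho'+\rho'^2+\rho\le(2T+4)\rho' .
\]
After $i$ products all errors are thus at most $(2T+4)^i\rho$, as long as this is at most $1$. So $O(n^3)$ bits of precision give \eqref{eq:product} to within $\eta/2$. Proposition~\ref{prop:compress} completes the proof.
\end{proof}

We can now prove parts (a)--(c) of Theorem~\ref{thm:main}. For $\delta<1$ we have $0\le\E_\theta\,\delta^{\tau_m}-\psi\le\delta^T$. This is at most $\eta$ for $T=\lceil\kappa/(1-\delta)\rceil$, an integer of polynomial length. Taking $\eta=\epsilon(1-\delta)/2$ in Proposition~\ref{prop:core} and using \eqref{eq:G}, we obtain $G_p(m)$ and $G_q(m)$ to within any given $\epsilon$ in polynomial time, for every rational $e^m\ge1$.

\paragraph{Computing $x^*$.} We use Lemma~\ref{lem:reduce} with $m=0$. Since $G_\theta(0)\ge1$, errors of at most $\epsilon\le1/2$ in $G_p(0)$ and $G_q(0)$ change $\log\frac{x^*}{1-x^*}$ by at most $4\epsilon$, and hence change $x^*$ by at most $\epsilon$. The same formula gives $1-x^*\ge(p-c)(1-\delta)$. By computing $x^*$ more accurately and adding the error bound, we therefore find in polynomial time a rational $y\in[x^*,1)$ with $y-x^*\le\epsilon(1-\delta)/2$. By Lemma~\ref{lem:reduce}, $0\le V-V_y\le\epsilon/2$ at every prior. This proves (a).

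\paragraph{Computing the revenue.} Take this $y$. If $x<y$, then $V_y(x)=0$. Otherwise $e^m$ in \eqref{eq:tau} is a rational of polynomial length, and Lemma~\ref{lem:reduce} gives $V_y(x)$ to within $\epsilon/2$. This proves (b). For a static price, the threshold $(\pi-q)/(p-q)$ is already rational, and the formula for $U(\pi)$ proves (c).

\paragraph{Choosing a static price.} Let $\pi_0=xp+(1-x)q$. We assume $\pi_0>c$, since otherwise no static price is profitable.

\begin{corollary}\label{cor:static}
A static price with revenue at least $(1-\epsilon)\sup_\pi U(\pi)$ can be found in time polynomial in $n$ and $1/\epsilon$.
\end{corollary}
\begin{proof}
The ratio $U(\pi)/(\pi-c)$ is nonincreasing in $\pi$ and lies in $[1,1/(1-\delta)]$. So no price with $\pi-c\le(1-\delta)(\pi_0-c)$ is better than $\pi_0$. Consider the prices $\pi_i=c+(1-\epsilon/2)^i(\pi_0-c)$, up to the first $i$ with $(1-\epsilon/2)^i\le1-\delta$. There are $O(n/\epsilon)$ of them. Each remaining price $\pi$ lies in some interval $[\pi_i,\pi_{i-1}]$, and then $U(\pi_i)\ge(1-\epsilon/2)U(\pi)$.

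Since $U(\pi_i)\ge\pi_i-c$, part (c) lets us evaluate each $U(\pi_i)$ with relative error at most $\epsilon/4$. The price with the largest estimate earns at least a fraction $(1-\epsilon/2)^2\ge1-\epsilon$ of the supremum.
\end{proof}

Unlike Theorem~\ref{thm:main}, this bound is polynomial in $1/\epsilon$. We do not know whether the optimization over $\pi$ can be done in time polynomial in $n$ alone.

\section{The Probability of Learning}\label{sec:learning}

A good product is sold forever with probability $\P_p(\tau_m=\infty)$. In \cite{CMX24} this probability is bounded on both sides by a martingale argument, and is determined exactly when $q=1-p$. Since Proposition~\ref{prop:core} allows $\delta=1$, we can compute it for all $p$ and $q$, along with the distribution of the product's lifetime.

\begin{proposition}\label{prop:learning}
Given a rational threshold $y\in(0,x]$ and an integer $T\ge1$ in binary, the probabilities $\P_p(\tau_m\le T)$, $\P_q(\tau_m\le T)$ and $\P_p(\tau_m=\infty)$ can be computed to within $\epsilon$ in polynomial time.
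\end{proposition}
\begin{proof}
The first two are values of $\psi$ with $\delta=1$. For the third, let
\[
\rho=\E_p\,e^{-S_1/2}=\sqrt{pq}+\sqrt{(1-p)(1-q)} .
\]
Then $1-\rho\ge(\sqrt p-\sqrt q)^2/2\ge(p-q)^2/8$. By Markov's inequality, for every $T'$,
\[
\P_p(T'<\tau_m<\infty)\le\sum_{t>T'}\P_p(S_t<0)\le\frac{\rho^{T'}}{1-\rho}.
\]
This is at most $\epsilon/2$ for an explicit $T'=O(n/(p-q)^2)$, which has $O(n)$ bits. It remains to compute $1-\P_p(\tau_m\le T')$ to within $\epsilon/2$.
\end{proof}

A threshold $y>x$ leads to no sale at all, so this completes the proof of Theorem~\ref{thm:main}. The proposition covers every rational static price, as well as the dynamic policy returned in part (a).

\section{Extension}\label{sec:ext}

Many platforms use star ratings. Suppose that a review takes a value in $\{1,\dots,r\}$, with law $\mu$ if the product is good and $\nu$ if it is bad. Both laws have positive rational entries and are part of the input. We keep $p$ and $q$ for the expected values of a good and a bad product to a buyer, and $\P_p,\P_q$ for the two laws of the review sequence. A rating $i$ now adds $\log(\mu_i/\nu_i)$ to $S_t$. Lemma~\ref{lem:reduce} and its proof are unchanged.

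Sparre Andersen's identity \cite[Section~XII.7]{F71} states that, for any real random walk,
\[
\sum_{t\ge0}\delta^t\,\P(S_1\ge0,\dots,S_t\ge0)=\exp\Big(\sum_{t\ge1}\frac{\delta^t}t\,\P(S_t\ge0)\Big).
\]
Under $\P_\theta$, the left side is $G_\theta(0)$. Lemma~\ref{lem:reduce} thus gives a formula of the type found by Keener \cite{K85}:
\begin{equation}\label{eq:spitzer}
\frac{x^*}{1-x^*}=\frac{c-q}{p-c}\,\exp\Big(-\sum_{t\ge1}\frac{\delta^t}t\,\TV_t\Big).
\end{equation}
Here $\TV_t=\P_p(S_t\ge0)-\P_q(S_t\ge0)$ is the total variation distance between $\mu^{\otimes t}$ and $\nu^{\otimes t}$.

\begin{proposition}\label{prop:fixed}
For every fixed $r$, the stopping prior $x^*$ can be computed to within $\epsilon$ in time polynomial in $n$.
\end{proposition}
\begin{proof}
An error of $\epsilon$ in the series in \eqref{eq:spitzer} changes $x^*$ by at most $\epsilon/4$. The series is the difference of two sums, and each can be computed in polynomial time by Lemma~\ref{lem:series} in the Appendix.
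\end{proof}

Some restriction on $r$ is needed. Bhattacharyya et al.\ \cite{BGM23} proved that computing the total variation distance between product distributions is \#P-hard, by using it to count outcomes of a prescribed weight. We adapt that idea to products of identical factors.

\begin{proposition}\label{prop:hard}
When $r$ is part of the input, computing $x^*$ to within a given $\epsilon$, written in binary, is \#P-hard under polynomial-time Turing reductions.
\end{proposition}
\begin{proof}
We first show that an algorithm for $x^*$ gives $\TV_t$ exactly, for $t$ written in unary. Let $Q$ be a common denominator of the entries of $\mu$ and $\nu$, and let $M=t!\,Q^t$. For $i\le t$, the number $\TV_i/i\in[0,1]$ is a multiple of $1/M$. Take $(q,c,p)=(1/4,1/2,3/4)$ and $\delta=1/(8M)$. The series in \eqref{eq:spitzer} then lies in $[0,1]$, so $x^*\in[1/4,1/2]$, and polynomially many bits of $x^*$ give the series to within $\delta^t/(8M)$. If the terms before the $i$-th are known, we subtract them and divide by $\delta^i$. This gives $\TV_i/i$ with error at most $\frac{\delta}{1-\delta}+\frac1{8M}<\frac1{2M}$, and rounding recovers it exactly.

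Next we reduce from counting perfect matchings in a bipartite graph, which is \#P-hard \cite{V79}. Let the graph have $t$ vertices on each side and edge set $E\neq\emptyset$. Label the vertices with the first $2t$ primes. Let $Z$ be the product of all the labels, and $Z_e$ the product of the two labels of an edge $e$. Define
\[
\Phi(Y)=\sum_{(e_1,\dots,e_t)\in E^t}\min(Z_{e_1}\cdots Z_{e_t},\,Y).
\]
This function is affine between consecutive integers. At $Y=Z$ its slope drops by the number of sequences with product $Z$, which is $t!$ times the number of perfect matchings. By bisection, find four positive rationals $y$ whose $t$-th powers lie in the intervals
\[
(Z-1,Z-\tfrac34),\quad(Z-\tfrac14,Z),\quad(Z,Z+\tfrac14),\quad(Z+\tfrac34,Z+1).
\]
Knowing the four values $\Phi(y^t)$ to within $1/20$ gives the two integer slopes to within $1/5$, and hence exactly.

Fix one such $y$ and let $\lambda=1/\big(2\sum_eZ_e+2y|E|\big)$. Use the ratings $E\cup\{+,-\}$, with
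\[
\mu_e=\lambda Z_e,\qquad\nu_e=\lambda y,\qquad\mu_-=\nu_+=\frac{\lambda^t}{40t},
\]
and give the remaining mass to $\mu_+$ and $\nu_-$. Now $1-\TV_t$ is the sum of $\min(\mu^{\otimes t},\nu^{\otimes t})$ over all sequences of $t$ ratings. The sequences in $E^t$ contribute $\lambda^t\Phi(y^t)$. The others contribute at most $t\mu_-+t\nu_+=\lambda^t/20$. Thus $\TV_t$ determines $\Phi(y^t)$ to within $1/20$.
\end{proof}

For fixed $r\ge3$, we do not know whether the revenue $V(x)$ can also be computed in polynomial time. The boundary is then no longer described by a single mechanical word.

\appendix
\section*{Appendix}

We use the following weighted form of Barvinok's algorithm \cite{B94}; see \cite[Lemma~3.1 and the proof of Lemma~3.3]{DHKW06}. In fixed dimension, the sum of a rational polynomial over the integer points of a rational polytope can be computed in time polynomial in the degree and in the bit length of the data.

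\begin{lemma}\label{lem:series}
Fix $r$, and let the reviews have law $\vartheta\in\{\mu,\nu\}$. Then $\sum_{t\ge1}\frac{\delta^t}t\,\P(S_t\ge0)$ can be computed to within $\epsilon$ in time polynomial in $n$.
\end{lemma}
\begin{proof}
Constants may depend on $r$. Truncating the series at a suitable $T=O(n/(1-\delta))$ costs at most $\epsilon/3$. For a vector $z\in\mathbb Z_{\ge0}^r$ of rating counts, write $t=\sum_iz_i$ and
\[
\omega(z)=\frac{\delta^t}t\cdot t!\prod_i\frac{\vartheta_i^{z_i}}{z_i!}\le1 .
\]
We must sum $\omega(z)$ over all $z$ with $1\le t\le T$ and $\sum_iz_i\log(\mu_i/\nu_i)\ge0$. We reduce this to polynomially many sums of polynomials over rational polytopes.

\emph{A rational half-space.} By Theorem~\ref{thm:baker}, for $t\le T$ the form $\sum_iz_i\log(\mu_i/\nu_i)$ is either nonnegative or at most $-\gamma$, for an explicit $\gamma$ with $\log(1/\gamma)$ polynomial in $n$. Replace each logarithm by a rational upper bound with error less than $\gamma/T$. This does not change the set of $z$ to be summed.

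\emph{Removing small terms.} Split the range of $t$ into intervals $[t_0,2t_0-1]$, where $t_0$ is a power of two. On such an interval, let $u_i=\lceil\sqrt{\vartheta_it_0}\,\rceil$, and keep only the points with
\[
|z_i-\vartheta_it|\le ku_i\qquad\text{for all }i .
\]
These are linear constraints on $z$. By \eqref{eq:tail}, which holds for any success probability, with $\lambda=1/u_i$, the total weight removed is at most $2rTe^{2-k}$. This is at most $\epsilon/3$ for a suitable integer $k=O(n)$.

On the points that remain, the weight is not too small. The standard lower bound on multinomial probabilities \cite[Theorem~11.1.4]{CT06} gives
\[
-\log\omega(z)\le t\log\frac1\delta+(r+1)\log(t+1)+\sum_i\Big(z_i\log\frac{z_i}{\vartheta_it}-z_i+\vartheta_it\Big).
\]
The first term is $O(n^2)$, because $\log(1/\delta)/(1-\delta)=O(n)$, and the second is $O(n)$. If $\vartheta_it_0\ge1$, the $i$-th summand is at most $(z_i-\vartheta_it)^2/(\vartheta_it)\le4k^2$. Otherwise $\vartheta_it<2$ and $z_i\le\min(t,k+2)$, so the summand is at most $(k+2)\log(1/\vartheta_i)+2$. Hence $-\Lambda\le\log\omega(z)\le0$ for an explicit $\Lambda=O(n^2)$.

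\emph{Polynomial weights.} Split the region further according to the dyadic interval that contains each $z_i+1$. This partitions the remaining points into the integer points of $O(n^{r+1})$ rational polytopes. We have
\[
\log\omega(z)=t\log\delta+\sum_iz_i\log\vartheta_i+\log\Gamma(t)-\sum_i\log\Gamma(z_i+1),
\]
and on each polytope every argument of $\Gamma$ stays in one interval $[2^j,2^{j+1}]$. Expand $\log\Gamma$ at the midpoint $y_0$ of that interval. Its Taylor coefficient of order $l\ge2$ has absolute value
\[
\frac1l\sum_{i\ge0}(y_0+i)^{-l}\le y_0^{1-l}.
\]
The interval has radius $y_0/3$, so the term of order $l$ is at most $y_03^{-l}$ in absolute value. The coefficients can be computed to polynomially many bits in polynomial time by Euler--Maclaurin summation.

Let $\eta=\epsilon/(12(T+1)^r)$. On each polytope we thus obtain a rational polynomial of degree $O(n)$ that is within $\eta$ of $\log\omega$ at the integer points. Compose it with the Taylor polynomial of the exponential of degree $O(\Lambda+\log(1/\eta))$, which has error at most $\eta$ on $[-\Lambda-1,1]$. The result has polynomial degree and size, and is within $4\eta$ of $\omega$ at each integer point. There are at most $(T+1)^r$ points in total, so this costs at most $\epsilon/3$. Barvinok's algorithm now evaluates all the sums in polynomial time.
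\end{proof}

\end{document}
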